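\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\newcommand{\xR}{{]}{-\infty},+\infty]}
\newcommand{\del}{\partial}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\cco}{\overline{\operatorname{co}}\,}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
{\large\sc Links between subdifferential determination and smoothness}
\medskip\\
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.}
We call a continuous function determined if each subdifferential identifies it, up to a constant, among all lower semicontinuous functions on every open convex set. We ask how much smoothness this property forces. A nonempty closed convex set $K\subset\R^n$ is, up to affine equivalence, the Clarke subdifferential of some determined function at every point if and only if $K$ has empty interior and either $K$ is bounded, or $n\ge3$ and $K$ is not a hyperplane. For Lipschitz functions with a continuous subdifferential on a separable Banach space, an interior point is the only obstruction to determination that survives small perturbations. Determined functions can be Lipschitz and nowhere strictly differentiable exactly when the dimension is at least two, nowhere differentiable exactly when it is at least three, and Lipschitz and nowhere strictly differentiable in any direction exactly when it is infinite.

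\section{Introduction}\label{intro}

The subject of this paper is the converse of the subdifferential determination problem: if a function is known to be determined by its subdifferential, how smooth must it be?

We use the abstract subdifferentials and the notion of determination of Lassonde \cite[Sections 3 and 4]{Las18}. Given a subdifferential $\del$ on a Banach space $X$, a continuous function $g:X\to\R$ is \emph{$\del$-determined} if, for every open convex $\Omega\subset X$ and every lower semicontinuous (lsc) $f:X\to\xR$,
\[
\del f(x)\subset\del g(x)\ \text{ for all }x\in\Omega
\quad\Longrightarrow\quad f-g\ \text{ is constant on }\Omega\cap\dom f .
\]
We call $g$ \emph{determined} if this holds for every subdifferential on $X$, and in particular for the Clarke subdifferential $\del_C$.

Determination theorems begin with Moreau \cite{Mor65} and Rockafellar \cite{Roc70} for convex functions. For Lipschitz functions they are known under regularity \cite{Roc82}, semismoothness \cite{CJ89}, or strict differentiability almost everywhere in various senses \cite{Qi89,BM97,BM98,Zaj12}. Outside the Lipschitz setting, they cover primal lower nice functions \cite{Pol91,IKZ25}, regular directionally Lipschitz functions \cite{TZl05} and essentially directionally smooth functions \cite{TZ10}. Lassonde \cite{Las17,Las18} unified many of these results by means of upper semismoothness along line segments, and recovered the function by integrating along a segment. Each of these criteria asks for smoothness or one-sided regularity at many points.

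On the real line such a condition is unavoidable: a Lipschitz function is $\del_C$-determined only if it is strictly differentiable almost everywhere. See Borwein--Moors \cite{BM97}, where the relation between determination and strict differentiability is studied systematically. Functions whose subdifferential is large everywhere have been the standard counterexamples to determination \cite{Roc82,BW00,BMW01}. Further results on the possible Clarke subdifferentials of Lipschitz functions are in \cite{BDQ20,DDT24}.

\smallbreak
We show that an everywhere large subdifferential is compatible with determination, and we find exactly how large it can be. An \emph{affine copy} of a set is its image under an invertible affine map. Theorem \ref{shapes} states that, for a nonempty closed convex $K\subset\R^n$, there is a determined function whose Clarke subdifferential at every point is an affine copy of $K$ if and only if
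\begin{equation}\label{cond}
\begin{gathered}
\text{$K$ has empty interior, and}\\
\text{either $K$ is bounded, or $n\ge3$ and $K$ is not a hyperplane.}
\end{gathered}
\end{equation}
For instance, a determined function on $\R^3$ can have a half-plane of subgradients at each point.

For Lipschitz functions we prove more, in every separable Banach space (Theorem \ref{lip}). Suppose that $\del_Cg_0$ is continuous for the Hausdorff distance. Then $g_0$ and $\del_Cg_0$ can be uniformly approximated by a determined function and its Clarke subdifferential if and only if no set $\del_Cg_0(x)$ has an interior point. The approximating functions are also recovered from any subdifferential by an integration formula.

The answer to our question therefore depends on the dimension. In a separable Banach space $X$, a determined function can be (Corollary \ref{thresholds}):
\begin{itemize}\itemsep0pt
\item Lipschitz and nowhere strictly differentiable, if and only if $\dim X\ge2$;
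\item nowhere Gateaux differentiable, if and only if $\dim X\ge3$;
\item Lipschitz and nowhere strictly differentiable in any nonzero direction, if and only if $\dim X=\infty$.
\end{itemize}
The second threshold comes from a regularity theorem and an explicit example. Every $\del_C$-determined function on the plane is locally Lipschitz on a dense open set (Theorem \ref{plane}). On $\R^3$ there is a determined function whose restriction to any line is differentiable at no more than one point (Theorem \ref{explicit}). We know of no earlier determined function of any of the three kinds.

\smallbreak
Several ideas are borrowed. Prescribing a subdifferential by Baire category, and integrating set-valued maps along polygonal paths, come from Borwein--Wang \cite{BW00} and Borwein--Moors--Wang \cite{BMW01}. In our category arguments the set-valued map varies along with the function, and this is what produces uniqueness. The underlying mechanism is controllability, as in the Chow--Rashevskii theorem \cite{Cho39}: the few directions in which the subdifferential carries information can be turned until they connect all points. The long paths of small cost in Lemma \ref{twist} are analogous to those that make weak Riemannian distances vanish \cite{MM05,MT20}.

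Section \ref{tools} collects the facts we need. Lipschitz functions are treated in Section \ref{lipsect} and continuous functions on $\R^n$ in Section \ref{contsect}. Section \ref{examples} gives the explicit example, the thresholds and a comparison with \cite{Las18}.

\section{Links between functions and subdifferential inclusions}\label{tools}

Throughout, $X\ne\{0\}$ is a real Banach space, $B(x,r)$ is an open ball and $B_{X^*}$ is the closed dual unit ball. For an lsc function $f$, we write $f^r$ for the lower right Dini derivative and $f^\uparrow$ for the Clarke--Rockafellar subderivative, so that $\del_Cf(x)=\{x^*:x^*\le f^\uparrow(x;\cdot)\}$. For a Lipschitz $f$, the latter equals Clarke's derivative $f^\circ$. Such an $f$ is \emph{strictly differentiable at $x$ in the direction $u$} if $f^\circ(x;u)+f^\circ(x;-u)=0$.

Following \cite{Las18}, a \emph{subdifferential} is an operator $\del$ that lies between the subdifferential of convex analysis and $\del_C$ and satisfies:

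\smallbreak\noindent
(SP) \emph{If $f,\varphi$ are lsc, $\varphi$ is convex and Lipschitz near $x\in\dom f$, and $x$ is a local minimizer of $f+\varphi$, then $0\in\widehat\del f(x)+\del\varphi(x)$.}

\smallbreak\noindent
Here $\widehat\del f(x)$ consists of the weak$^*$ limits of nets $x_\nu^*\in\del f(x_\nu)$ such that $(x_\nu,f(x_\nu))\to(x,f(x))$ and $\limsup\la x_\nu^*,x_\nu-x\ra\le0$. We put $f^\del(x;u):=\sup\la\del f(x),u\ra$. By \cite[Theorem 3]{Las16},
\begin{equation}\label{duality}
\limsup_{x'\to x}f^r(x';u)=\limsup_{x'\to x}f^\del(x';u)\qquad(x\in\dom f),
\end{equation}
and for a Lipschitz $f$ both sides equal $f^\circ(x;u)$. Together with \cite[Theorem 2.1\,(1)]{Las18}, this gives the following.

\begin{fact}[Mean value inequality]\label{mv}
Let $\Omega$ be open and convex, $f$ lsc, $u\in X$ and $\lambda\in\R$. If $f^\del(\cdot\,;u)\le\lambda$ on $\Omega$, then $f(x+tu)\le f(x)+t\lambda$ whenever $t\ge0$ and $x,x+tu\in\Omega$.
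\end{fact}

On $\R^n$ we also use the Fr\'echet subdifferential $\del_F$. Since it is local, Fact \ref{mv} applies with $\del=\del_F$ to functions defined only on $\Omega$. Consider sequences $p_k\in\del_Ff(x_k)$ with $(x_k,f(x_k))\to(x,f(x))$. The limits of $p_k$ form the limiting subdifferential $\del_Lf(x)$. The limits of $t_kp_k$ with $t_k\searrow0$ form the horizon subdifferential $\del^\infty f(x)$.

\begin{fact}[{\cite[8.7, 8.9, 8.49, 9.13, 10.9]{RW98}, \cite[Theorem 3.57]{Mor06}}]\label{calc}
Let $f$ be lsc on $\R^n$ and $x\in\dom f$. Let $N_f(x)$ be the set of unit vectors in the cone generated by $\del_Lf(x)\times\{-1\}$ and $\del^\infty f(x)\times\{0\}$, without convexification.

{\rm(1)} $\del_Cf(x)=\cco(\del_Lf(x)+\del^\infty f(x))$. Moreover, $p\in\del_Cf(x)$ if and only if $(p,-1)$ is in the closed convex cone generated by $N_f(x)$. These sets depend only on the epigraph of $f$ near $(x,f(x))$.

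{\rm(2)} $f$ is Lipschitz near $x$ if and only if $\del^\infty f(x)=\{0\}$.

{\rm(3)} If $f$ is finite and continuous, then $\del_Lf$, $\del^\infty f$ and $N_f$ have closed graphs.

{\rm(4)} Let $\delta_A$ be the indicator function of a closed set $A\ni x$, and $N$ the limiting normal cone to $A$ at $x$. If $\del^\infty f(x)\cap(-N)=\{0\}$, then $\del_L(f+\delta_A)(x)\subset\del_Lf(x)+N$ and $\del^\infty(f+\delta_A)(x)\subset\del^\infty f(x)+N$.
\end{fact}

\begin{fact}[Stability, Barles--Perthame \cite{BP87}]\label{stab}
Let $(f_k)$ be a locally uniformly bounded sequence of lsc functions on an open subset of $\R^n$, and let $f(x):=\liminf_{k\to\infty,\,x'\to x}f_k(x')$. If $p\in\del_Ff(x)$, then along a subsequence there are $x_k\to x$ and $p_k\in\del_Ff_k(x_k)$ with $p_k\to p$.
\end{fact}

\begin{fact}[Fort \cite{For51}]\label{fort}
A set-valued map with closed graph, from an open subset of $\R^n$ into a compact metric space, is lower semicontinuous at each point of a dense set.
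\end{fact}

Let $g:\R^n\to\R$ be continuous and let $S:\R^n\rightrightarrows\R^n$ have closed graph. We call the pair $(g,S)$ \emph{rigid} if $\del_Cg\subset S$ and, for every lsc $f$ on an open set with $\del_Ff\subset S$, the function $f-g$ is locally constant. The constant $+\infty$ is allowed.

\begin{proposition}[Rigidity implies determination]\label{transfer}
If $(g,S)$ is rigid, then $g$ is determined. More generally, $G(x,y):=g(x)$ is determined on $\R^n\times Y$ for every Banach space $Y$.
\end{proposition}

\begin{proof}
From the definition of $G^\uparrow$ we have $\del_CG(x,y)=\del_Cg(x)\times\{0\}$. Let $\del f\subset\del G$ on an open convex set $\Omega$. Then $\del f(x,y)$ and $\widehat\del f(x,y)$ are contained in $S(x)\times\{0\}$ for $(x,y)\in\Omega$. By Fact \ref{mv}, $f(x,y)=f_0(x)$ on any product of open balls inside $\Omega$.

Let $p\in\del_Ff_0(x)$ and $\eps>0$. The function $(x',y')\mapsto f(x',y')-\la p,x'\ra+\eps|x'-x|$ has a local minimum at $(x,y)$, so (SP) gives $\operatorname{dist}(p,S(x))\le\eps$. Hence $\del_Ff_0\subset S$. By rigidity, $f-G$ is locally constant on $\Omega$, and therefore constant.
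\end{proof}

\section{Links between determination and interior points}\label{lipsect}

In this section $X$ is separable. A \emph{field} is a map $T:X\rightrightarrows X^*$ with bounded range and nonempty weak$^*$ compact convex values that is continuous for the Hausdorff distance $d_H$. Distances and interiors in $X^*$ refer to the norm. We write $\sigma_T(x;u):=\max\la T(x),u\ra$.

\begin{theorem}[Approximation by determined functions]\label{lip}
Let $T$ be a field on a separable Banach space $X$, and let $g_0$ be a Lipschitz function with $\del_Cg_0\subset T$. The following are equivalent.

{\rm(a)} $T(x)$ has empty interior for every $x\in X$.

{\rm(b)} For every $\eps>0$ there is a $\del_C$-determined Lipschitz function $g$ such that $d_H(\del_Cg(x),T(x))\le\eps$ for all $x$.

{\rm(c)} For every $\eps>0$ there is a function $g$ as in {\rm(b)} with these further properties. It is determined, $|g-g_0|\le\eps$, $g^\circ$ is continuous on $X\times X$, and
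\[
\del_Cg(x)=V(x)+A(x)^*T(x)\qquad(x\in X),
\]
where $V(x)\in X^*$ and $A(x)$ is an automorphism of $X$. For every subdifferential $\del$, every open convex $\Omega$ and all $a,b\in\Omega$,
\begin{equation}\label{rep}
g(b)-g(a)=\inf_\gamma\int_0^1\limsup_{x\to\gamma(t)}g^\del(x;\gamma'(t))\,dt,
\end{equation}
where $\gamma$ ranges over the polygonal paths from $a$ to $b$ in $\Omega$.
\end{theorem}

The two main cases are $T=\del_Cg_0$, and $g_0=0$ with $0\in T(x)$ for all $x$. We first set up the space in which Baire's theorem will be applied.

The theorem is unaffected by an equivalent renorming, so we assume that the norm is Gateaux differentiable away from the origin \cite[Chapter II]{DGZ93}. Let $\mathcal S$ be the space of Lipschitz, Gateaux differentiable functions $s$ whose derivative $\nabla s$ is norm-to-weak$^*$ continuous. These functions satisfy $\del_Cs=\{\nabla s\}$. The space $\mathcal S$ contains $\psi(\|\cdot-x_0\|)$ whenever $\psi$ is $C^1$, Lipschitz and constant near $0$.

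Let $\mathcal V$ be the set of bounded maps $V:X\to X^*$ such that, for all $x_0\in X$ and $\delta>0$, some $s\in\mathcal S$ satisfies $\|V-\nabla s\|\le\delta$ near $x_0$. This is a Banach space for the supremum norm, and it is stable under multiplication by bounded continuous real functions. It contains all bounded continuous maps and all $\nabla s$ with $s\in\mathcal S$. Its members are norm-to-weak$^*$ continuous.

Let $\mathcal M$ be the set of triples $(g,V,A)$ in which $g$ is Lipschitz, $g-g_0$ is bounded, $V\in\mathcal V$, $A:X\to\mathcal L(X)$ is bounded and norm continuous, and
\begin{equation}\label{incl}
\del_Cg\subset S:=V+F,\qquad\text{where } F(x):=A(x)^*T(x).
\end{equation}
Here $F$ is a field, and $\sigma_S(x;u)=\la V(x),u\ra+\sigma_T(x;A(x)u)$ is continuous. Thus \eqref{incl} is equivalent to
\[
g(x+u)-g(x)\le\int_0^1\sigma_S(x+tu;u)\,dt\qquad(x,u\in X).
\]
This inequality passes to uniform limits, so $\mathcal M$ is complete for the maximum of the three uniform distances.

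\begin{lemma}[Local smoothing]\label{smooth}
Let $(g,V,A)\in\mathcal M$, $x_0\in X$, $k\in F(x_0)$ and $\beta,\eta\in{]}0,1[$. There are $s\in\mathcal S$ and a continuous selection $\kappa$ of $F$ with $\kappa(x_0)=k$ such that the following holds for all small $r>0$. Some $(\tilde g,\tilde V,A)\in\mathcal M$ is within $\eta$ of $(g,V,A)$, agrees with it outside $B(x_0,r)$, and satisfies
\[
\tilde g=s,\qquad \tilde V=\nabla s-\kappa
\]
on an open set $O$ with $x_0\in O\subset B(x_0,r)$.

If $\|u\|=1$ and $t\mapsto g(x_0+tu)$ has derivative $\la V(x_0)+k,u\ra$ at $0$, we can also arrange that $x_0+tu\in O$ for $|t|<(1-\beta)r$.
\end{lemma}

\begin{proof}
The selection $\kappa$ exists by Michael's theorem \cite{Mic56}. Put $\delta:=\beta\eta/7$. Since $V+\kappa\in\mathcal V$, there is $s\in\mathcal S$ with $s(x_0)=g(x_0)$ and $\|\nabla s-V-\kappa\|\le\delta$ on $B(x_0,r)$ for all small $r\le1$. Under the additional hypothesis, we also have $|s-g|<2\delta r$ on $[x_0-ru,x_0+ru]$ for all small $r$.

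Choose $\chi\in\mathcal S$ with values in $[0,1]$, equal to $1$ on $B(x_0,(1-\beta)r)$ and to $0$ outside $B(x_0,r)$, with $\|\nabla\chi\|\le2/(\beta r)$. Choose $\tau\in C^1(\R)$ with $0\le\tau'\le1$, $|\tau|\le3\delta r$, and $\tau(t)=t$ for $|t|\le2\delta r$. Set $\theta:=\chi\,\tau'(s-g)$, which takes values in $[0,1]$, and
\begin{equation}\label{glue}
\tilde g:=g+\chi\,\tau(s-g),\qquad
\tilde V:=V+\theta(\nabla s-V-\kappa)+\tau(s-g)\nabla\chi .
\end{equation}
Then $\tilde V\in\mathcal V$, $\|\tilde V-V\|\le\delta+6\delta/\beta\le\eta$ and $|\tilde g-g|\le\eta$. Since $\tilde g$ is a $C^1$ function of $(\chi,s,g)$, the chain rule \cite[Theorem 2.3.9]{Cla83} gives
\[
\del_C\tilde g\subset(1-\theta)\del_Cg+\theta\nabla s+\tau(s-g)\nabla\chi
\subset\tilde V+(1-\theta)F+\theta\kappa\subset\tilde V+F .
\]
Take $O:=B(x_0,(1-\beta)r)\cap\{|s-g|<2\delta r\}$.
\end{proof}

\begin{lemma}[Twisting]\label{twist}
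Let $L$ be a field whose values contain $0$ and have empty interior. Let $O$ be open, $[c,d]\subset O$ and $\eta\in{]}0,1[$. There are a continuous map $Q:X\to\mathcal L(X)$, with $\|Q-I\|\le\eta$ and $Q=I$ outside $O$, and a polygonal path $\gamma$ from $c$ to $d$ in $O$ such that
\[
\int_0^1\sigma_L\bigl(\gamma(t);Q(\gamma(t))\gamma'(t)\bigr)\,dt<\eta .
\]
\end{lemma}

\begin{proof}
If $\dim X=1$, then $L\equiv\{0\}$. We may therefore assume $\dim X\ge2$ and $c\ne d$. Let $M$ be a bound for $L$, so that $0\le\sigma_L(x;u)\le M\|u\|$.

\smallbreak\emph{First step.} We claim that for all $x\in X$ and $\zeta>0$,
\begin{equation}\label{cheap}
0\in\cco\{v:\|v\|=1,\ \sigma_L(x;v)<\zeta\}.
\end{equation}
Otherwise some $p\in X^*$ satisfies $\la p,v\ra\ge1$ for every $v$ in the set in braces. Let $t:=\zeta/(1+\|p\|)$. Then $\sigma_L(x;v)+t\la p,v\ra\ge t$ for every unit vector $v$, whether or not it lies in that set. Hence $tB_{X^*}\subset L(x)+tp$, which contradicts the hypothesis.

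\smallbreak\emph{Second step.} Put $y:=(d-c)/\|d-c\|$ and $\omega:=\eta/2$. Choose $\zeta\in{]}0,1[$ with $\|d-c\|(1+M)\zeta/\omega<\eta$. By \eqref{cheap} and compactness, $[c,d]$ is covered by finitely many open sets $U\subset O$ with the following property. There is a convex combination $z=\sum_i\lambda_iv_i$ of unit vectors, with all $\lambda_i>0$, such that $\|z\|<\zeta$ and $\sigma_L(\cdot\,;v_i)<\zeta$ on $U$.

Cut $[c,d]$ into pieces of equal length $h$, so small that the closed ball of radius $3h/\omega$ about the initial point of each piece lies in one of the sets $U$. Using the data of that set, replace the piece by the successive edges
\[
\lambda_1h(y+v_1/\omega),\quad\lambda_2h(y+v_2/\omega),\quad\dots,\quad-hz/\omega ,
\]
omitting the last one if $z=0$. Their sum is $hy$ and their total length is at most $3h/\omega$. To the $i$-th edge attach the vector $\lambda_ihv_i/\omega$, and to the edge $-hz/\omega$ attach the edge itself.

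We obtain a path in $O$ with edges $[x_j,x_j+u_j]$ and attached vectors $w_j$. Because $\eta(1/\omega-1)>1$, and by the choice of $\zeta$,
\begin{equation}\label{edges}
\|w_j-u_j\|<\eta\|u_j\|,\qquad
\sum_j\int_0^1\sigma_L(x_j+tu_j;w_j)\,dt<\eta .
\end{equation}

\smallbreak\emph{Third step.} Since $\dim X\ge2$, an arbitrarily small displacement of the inner vertices makes the edges pairwise nonparallel. The path stays in $O$ and \eqref{edges} persists with the same $w_j$. Call the new path $\gamma$.

Any two edges now meet in at most one point. So the edges contain pairwise disjoint compact sets $E_j$ that leave out as little length as we wish. Choose continuous functions $\theta_j:X\to[0,1]$ with pairwise disjoint supports in $O$ and $\theta_j=1$ on $E_j$. Choose $u_j^*\in X^*$ with $\la u_j^*,u_j\ra=1=\|u_j^*\|\,\|u_j\|$, and set
\[
Q(x)u:=u+\sum_j\theta_j(x)\la u_j^*,u\ra(w_j-u_j).
\]
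Then $\|Q-I\|\le\eta$, and $Q(x)u_j=w_j$ on $E_j$. The parts left out contribute at most $2M$ times their length to the integral, so the conclusion follows from \eqref{edges}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lip}]
Clearly (c) implies (b).

\smallbreak
(b) $\Rightarrow$ (a). Suppose $p+3rB_{X^*}\subset T(x_0)$ with $r>0$, and take $g$ as in (b) with $\eps=r$. Comparing support functions, we get $p+rB_{X^*}\subset\del_Cg(x)$ on a ball about $x_0$. Every linear form in $p+rB_{X^*}$ would then differ from $g$ by a constant on that ball, which is impossible.

\smallbreak
(a) $\Rightarrow$ (c). Let $M$ be a bound for $T$. Let $\mathcal M'$ be the open ball in $\mathcal M$ with center $(g_0,0,I)$ and radius $\min\{1/2,\eps/(1+M)\}$. It is a nonempty Baire space. For its members, $|g-g_0|\le\eps$, $d_H(S(x),T(x))\le\eps$, and $S$ is bounded by $M':=1+2M$. Also $A(x)$ is invertible, so $F(x)$ has empty interior. Fix a countable dense set $D\subset X$.

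\smallbreak\emph{First step: generically, $\del_Cg=S$.}
For $a,u\in D$ and an integer $j\ge1$, consider the triples for which some $t\in{]}0,1/j[$ satisfies
\[
\frac{g(a+tu)-g(a)}t>\sigma_S(a;u)-\frac1j .
\]
They form an open subset of $\mathcal M'$. To see that it is dense, apply Lemma \ref{smooth} at $x_0=a$ with $k$ maximizing $\la\cdot,u\ra$ on $F(a)$. For the new triple, the support function at $(a,u)$ is $\la\nabla s(a),u\ra$, which is the derivative of $\tilde g$ at $a$ in the direction $u$.

A triple in all these sets satisfies $g^\circ\ge\sigma_S$ on $D\times D$. As $g^\circ$ is upper semicontinuous and $\sigma_S$ is continuous, \eqref{incl} then gives $g^\circ=\sigma_S$ everywhere.

\smallbreak\emph{Second step: generically, there are paths of small excess.}
Define the \emph{excess} of a polygonal path $\gamma$ as $\int_0^1(\sigma_S(\gamma;\gamma')-(g\circ\gamma)')\,dt$. It is nonnegative, additive under concatenation, and at most $2M'$ times the length. For distinct $a,b\in D$ and $j\ge1$, consider the triples for which some path from $a$ to $b$ in $[a,b]+B(0,1/j)$ has excess less than $1/j$. They form an open set, and we show that it is dense.

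Fix a triple in $\mathcal M'$ and small $\beta,\eta>0$, and let $u:=(b-a)/\|b-a\|$. At almost every $x_0\in[a,b]$, the function $g$ has a two-sided derivative along $u$. By \eqref{incl}, this derivative equals $\la V(x_0)+k,u\ra$ for some $k\in F(x_0)$. By Vitali's theorem, there are finitely many such points $x_1,\dots,x_N$ and radii $r_i<1/j$, admissible in Lemma \ref{smooth}, such that the segments $[x_i-r_iu,x_i+r_iu]\subset[a,b]$ are disjoint and have total length at least $(1-\beta)\|b-a\|$.

The closed balls with these centers and radii are disjoint, so we can perform the $N$ smoothings simultaneously. This yields $(\tilde g,\tilde V,A)\in\mathcal M$ within $\eta$ of the given triple, together with $O_i$, $s_i$ and $\kappa_i$. Apply Lemma \ref{twist}, with $\eta/N$ in place of $\eta$, to the field $L_i:=F-\kappa_i$, the set $O_i$ and the segment with endpoints $x_i\mp(1-2\beta)r_iu$. We obtain $Q_i$ and $\gamma_i$. On $O_i$, replace
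\[
A\ \text{ by }\ AQ_i,\qquad \tilde V\ \text{ by }\ \tilde V-(Q_i^*-I)\kappa_i .
\]
These changes are norm continuous on $X$. On $O_i$, the new map $S$ equals $\nabla s_i+Q_i^*L_i$, which contains $\nabla s_i=\nabla\tilde g$. Elsewhere it is unchanged. So the new triple belongs to $\mathcal M$. Its distance from the given triple is $O(\eta)$, so it lies in $\mathcal M'$ when $\eta$ is small.

For the new triple, each $\gamma_i$ has excess less than $\eta/N$. Join these paths by the remaining parts of $[a,b]$, whose total length is at most $3\beta\|b-a\|$. The resulting path has excess at most $\eta+6M'\beta\|b-a\|$, which is less than $1/j$ for small $\beta$ and $\eta$. This proves density.

\smallbreak\emph{Third step.}
Take a triple in all the open dense sets above. Let $\Omega$ be open and convex and let $a,b\in\Omega$. Approximating $a$ and $b$ by points of $D$, we get
\[
g(b)-g(a)=\inf_\gamma\int_0^1g^\circ(\gamma;\gamma')\,dt
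\]
over polygonal paths in $\Omega$. By \eqref{duality}, this is \eqref{rep}.

Finally, let $\del f\subset\del g$ on $\Omega$, with $\Omega\cap\dom f\ne\emptyset$. By Fact \ref{mv}, $f$ is finite and $M'$-Lipschitz on $\Omega$. Applying the same fact in small balls gives $f^\circ\le\sigma_S=g^\circ$ on $\Omega$. Integrating along paths and taking the infimum, we obtain $f(b)-f(a)\le g(b)-g(a)$ for all $a,b\in\Omega$. Hence $f-g$ is constant on $\Omega$.
\end{proof}

\section{Links between determination and dimension}\label{contsect}

\begin{theorem}[The possible subdifferentials of determined functions]\label{shapes}
For a nonempty closed convex set $K\subset\R^n$, the following are equivalent.

{\rm(a)} There is a continuous determined function $g:\R^n\to\R$ such that $\del_Cg(x)$ is an affine copy of $K$ for every $x$.

{\rm(b)} There is a continuous $\del_C$-determined function with this property.

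{\rm(c)} $K$ satisfies \eqref{cond}.
\end{theorem}

We first establish the obstructions. Write points as $x=(t,y)$ and subgradients as $(p_0,q)$, both in $\R\times\R^{n-1}$. A \emph{rival} of $g$ is a real-valued lsc function $f$ such that, on some open ball, $\del_Cf\subset\del_Cg$ and $f-g$ is not constant. A function with a rival is not $\del_C$-determined.

For $n\ge2$, a rival can be built from a curve. Let $\gamma:I\to\R^{n-1}$ and $\varphi:I\to\R$ be Lipschitz on a compact interval, and let $\Gamma$ be the graph of $\gamma$. Define $f_\Gamma(t,\gamma(t)):=\varphi(t)$, and $f_\Gamma:=+\infty$ off $\Gamma$. Suppose that
\begin{equation}\label{curve}
\del_Cf_\Gamma(x)\subset\del_Cg(x)\quad\text{for all $x\in\Gamma$ other than the endpoints.}
\end{equation}
Then $\min\{g,f_\Gamma-k\}$ is a rival of $g$ for large $k$. Indeed, it equals $g$ off $\Gamma$, while on $\Gamma$ it is smaller than $g$ and has the same Clarke subdifferential as $f_\Gamma$, by Fact \ref{calc}\,(1).

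\begin{proposition}[Interior points and hyperplanes]\label{obstr}
A continuous function $g:\R^n\to\R$ has a rival in each of the following cases:

{\rm(1)} $\del_Cg(x)$ has nonempty interior for every $x$;

{\rm(2)} $n\ge2$ and $\del_Cg(x)$ is a hyperplane for every $x$.
\end{proposition}

\begin{proof}
By Fact \ref{calc}\,(1), the linear span $E(x)$ of $N_g(x)$ is also the span of $\del_Cg(x)\times\{-1\}$. By Fact \ref{fort}, $N_g$ is lower semicontinuous at some point $x_0$.

\smallbreak
(1) The set $N_g(x_0)$ contains a basis of $\R^{n+1}$. The interior of the convex cone generated by this basis contains $P\times\{-1\}$ for some closed ball $P$, and the same $P$ works for all nearby bases. Thus $P\subset\del_Cg(x)$ for $x$ near $x_0$. Of two distinct linear forms in $P$, at least one is a rival.

\smallbreak
(2) Now $\dim E(x)=n$ for every $x$. Take $n$ independent vectors in $N_g(x_0)$, and closed balls about them so small that any choice of one point from each ball is independent. For $x$ in a neighborhood of $x_0$, the set $N_g(x)$ meets each of these balls. If $x_k\to x$ in that neighborhood, the corresponding bases of $E(x_k)$ have subsequences converging to bases of $E(x)$. So $E$ is continuous there.

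After a rotation, we therefore have, near $x_0$,
\[
\del_Cg(x)=\{(p_0,q):p_0+\la q,Z(x)\ra=c(x)\}
\]
with $Z$ and $c$ continuous. Peano's theorem gives a local $C^1$ solution of $\gamma'=Z(t,\gamma)$, $\varphi'=c(t,\gamma)$. Then $\del_Cf_\Gamma(t,\gamma(t))=\{(p_0,q):p_0+\la q,\gamma'(t)\ra=\varphi'(t)\}$, so \eqref{curve} holds.
\end{proof}

\begin{theorem}[Automatic regularity in the plane]\label{plane}
For $n\le2$, every continuous $\del_C$-determined function on $\R^n$ is locally Lipschitz on a dense open set.
\end{theorem}

\begin{proof}
Suppose that $g$ is continuous and nowhere locally Lipschitz in a nonempty open set $U$. We construct a rival. Let $H(x)$ be the set of unit vectors in $\del^\infty g(x)$, and let $C(x):=\cco\del^\infty g(x)$. By Fact \ref{calc}, $H$ has closed graph, $H(x)\neq\emptyset$ on $U$, and
\begin{equation}\label{rec}
\del_Cg(x)+C(x)\subset\del_Cg(x).
\end{equation}
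Let $G$ be the dense set of points of $U$ at which $H$ is lower semicontinuous.

\smallbreak\emph{Reduction.}
If a fixed $\nu\ne0$ belongs to $C(x)$ throughout an open ball, then $g+\la\nu,\cdot\ra$ is a rival by \eqref{rec}. When $n=1$, this happens near any point of $G$. When $n=2$, it happens near $x\in G$ if $H(x)$ contains two independent vectors, with $\nu$ their sum. So we may assume that $n=2$ and that $H(x)$ lies in a line through $0$ for every $x\in G$.

Fix $x_0\in G$, and rotate so that $(0,1)\in H(x_0)\subset\{\pm(0,1)\}$. There are an open square $\Omega\subset U$ about $x_0$ and $R>0$ such that
\begin{equation}\label{cone}
|p_0|\le R+|q|\qquad\text{for }x\in\Omega,\ (p_0,q)\in\del_Fg(x).
\end{equation}
Otherwise $H(x_0)$ would contain a vector with $|p_0|\ge|q|$. For $x\in\Omega$, every nonzero element of $\del^\infty g(x)$ is thus a positive multiple of $\pm(-b,1)$, with $b$ in
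\[
J^\pm(x):=\{b\in[-1,1]:\pm(-b,1)\in\del^\infty g(x)\}.
\]
The maps $J^\pm$ have closed graphs. After shrinking $\Omega$, $J^+$ is nonempty throughout $\Omega$, and $J^-$ is either empty throughout or nonempty throughout.

We use the following consequence of \cite[Chapter 2, Section 1]{AC84}. Let $J:\Omega\rightrightarrows\R$ be bounded, with closed graph and nonempty values. Then $\gamma'\in\co J(t,\gamma)$ has a local Lipschitz solution through $x_0$, defined on both sides. By upper semicontinuity, $\del_C\gamma(t)\subset\co J(t,\gamma(t))$.

\smallbreak\emph{Case 1: $J^-$ is empty.}
Take such a solution for $J=J^+$ and extend it to a Lipschitz function on $\R$. Let $A:=\{(t,y):y\le\gamma(t)\}$. Put $f:=g$ on $A$ and $f:=g+1$ off $A$. This function is lsc, and $\del_Cf=\del_Cg$ off the boundary of $A$.

Let $x$ be a boundary point near $x_0$. Then $\del_Cf(x)=\del_C(g+\delta_A)(x)$. The normal cone $N$ to $A$ at $x$ consists of vectors $\lambda(-b,1)$ with $\lambda\ge0$ and $b\in\co J^+(x)$, so $N\subset C(x)$. All nonzero vectors in $N$ and in $\del^\infty g(x)$ have positive second coordinate. Fact \ref{calc}\,(4) therefore applies, and with \eqref{rec} it gives $\del_Cf(x)\subset\del_Cg(x)$. So $f$ is a rival.

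\smallbreak\emph{Case 2: $J^-$ is nonempty.}
The map $J:=J^+\cap J^-$ is nonempty on $G\cap\Omega$, hence on all of $\Omega$ because its graph is closed. We claim that
\[
P(x):=\{p\in[-R,R]:(p,0)\in\del_Lg(x)\}
\]
is also nonempty on $\Omega$. By \eqref{cone} and closedness of the graph, it suffices to find a Fr\'echet subgradient of the form $(p,0)$ in every open rectangle inside $\Omega$.

Suppose that some rectangle has none. Then $g(t,\cdot)$ is quasiconcave on each of its vertical sections. Indeed, suppose $y_1<y_2<y_3$ and $g(t_0,y_2)<\min\{g(t_0,y_1),g(t_0,y_3)\}$. For small $\rho$ and large $k$, the minimum of $g+k(t-t_0)^2$ on $[t_0-\rho,t_0+\rho]\times[y_1,y_3]$ is attained in the interior, and this gives a subgradient $(p,0)$.

Now either $g$ is independent of $y$ in the rectangle, or $g(t_0,y_1)\ne g(t_0,y_2)$ for some $t_0$ and $y_1<y_2$. If $g(t_0,y_1)<g(t_0,y_2)$, the inequality persists for $t$ near $t_0$, and quasiconcavity makes $g(t,\cdot)$ nondecreasing below $y_1$. The opposite inequality is symmetric. In every case, on some smaller rectangle all Fr\'echet subgradients have $q\ge0$, or all have $q\le0$. Then $J^-$ or $J^+$ is empty there. This contradiction proves the claim.

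Solve $\gamma'\in\co J(t,\gamma)$ and $\varphi'\in\co P(t,\gamma)$ on a short interval. Let $(p_0,q)\in\del_Ff_\Gamma(x)$, where $x=(t,\gamma(t))$ is not an endpoint. Then
\[
p_0\in\del_F(\varphi-q\gamma)(t)\subset\del_C\varphi(t)-q\,\del_C\gamma(t).
\]
So $(p_0,q)=(p,0)+q(-b,1)$ with $p\in\co P(x)$ and $b\in\co J(x)$. Passing to limits, the elements of $\del_Lf_\Gamma(x)$ have the same form, and those of $\del^\infty f_\Gamma(x)$ have the form $q(-b,1)$. Since $(p,0)\in\del_Cg(x)$ and $\pm(-b,1)\in C(x)$, Fact \ref{calc}\,(1) and \eqref{rec} give \eqref{curve}.
\end{proof}

We turn to the construction for unbounded $K$. Fact \ref{mv} no longer makes the competing functions Lipschitz, so a single path does not control them. The next lemma replaces Lemma \ref{twist}. For a ball $U$, we write $\lambda U$ for the concentric ball with radius multiplied by $\lambda$.

\begin{lemma}[Mixing]\label{mix}
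Let $m\ge2$, let $U\subset\R^{1+m}$ be an open ball, let $Z:\R^{1+m}\to\R^m$ be $C^\infty$ with compact support, and let $M,\delta>0$. There are a $C^\infty$ map $Z'$ with $|Z'-Z|\le\delta$ and a number $\eps>0$ with the following property. If $h:U\to\xR$ is lsc and
\begin{equation}\label{approx}
|p_0+\la q,Z'(x)\ra|\le\eps(1+|q|),\qquad q_1\le M
\end{equation}
for all $x\in U$ and $(p_0,q)\in\del_Fh(x)$, then
\begin{equation}\label{osc}
\inf_{U\cap B(b,\delta)}h\le h(a)+\delta\qquad\text{for all }a,b\in\tfrac12U .
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi_t$ be the flow of $y'=Z(t,y)$ from time $0$ to time $t$. The map $\Psi(t,\eta):=(t,\psi_t(\eta))$ is a bi-Lipschitz diffeomorphism. The vector field $Y(t,\eta):=D\psi_t(\eta)^{-1}e_1$ is uniformly continuous, and $|Y|\ge\mu$ for some $\mu>0$. Any two points of $W:=\Psi^{-1}(\frac34U)$ are joined in $W$ by a path of length at most some constant $\Lambda$. Fix $R>0$ with
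\[
2M\Lambda/(R\mu)<\arctan\delta .
\]

\emph{First step: a loop of diffeomorphisms.}
We construct a smooth family $(\Phi_s)_{s\in\R}$ of diffeomorphisms of $\R^m$, $1$-periodic in $s$ and commuting with integer translations, such that
\begin{equation}\label{loop}
\max_s\,\la e,D\Phi_s(\xi)^{-1}w\ra>R\qquad\text{for all }\xi\in\R^m,\ |e|=|w|=1 .
\end{equation}
Fix $(\xi,e,w)$. Since $m\ge2$, there is a skew-symmetric matrix $J$ with $\exp(J)e=w$. Take a smooth $\Z^m$-periodic vector field equal to $(J-\log(2R)I)(\cdot-\xi)$ near $\xi$. Its time-one map $\Phi$ satisfies $D\Phi(\xi)^{-1}w=2Re$, so it gives the required strict inequality for all nearby triples. By compactness of the torus and the sphere, finitely many such vector fields serve for all triples. Let $\Phi_s$ follow each of their flows in turn, from time $0$ to time $1$ and back, resting at the identity near the junctions.

\smallbreak\emph{Second step: the map $Z'$.}
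For $\ell>0$, put
\[
\phi_t(\eta):=\ell^2\Phi_{t/\ell}(\eta/\ell^2),\qquad
\Psi'(t,\eta):=\bigl(t,\psi_t(\phi_t(\eta))\bigr),
\]
and define $Z'$ by $\partial_t\Psi'=(1,Z'\circ\Psi')$. Uniformly in $(t,\eta)$, we have $\phi_t(\eta)-\eta=O(\ell^2)$, $\partial_t\phi_t=O(\ell)$ and $(D\phi_t)^{-1}=O(1)$. In particular $Z'-Z=O(\ell)$. Fix $\ell$ so small that $|Z'-Z|\le\delta$,
\[
\Psi'^{-1}(\tfrac12\overline U)\subset W,\qquad W+[0,\ell]\times\{0\}\subset\Psi'^{-1}(U),
\]
and, whenever $|t'-t|\le\ell$,
\begin{equation}\label{error}
\bigl|D\phi_{t'}(\eta)^{-1}\bigl(Y(t',\phi_{t'}(\eta))-Y(t,\eta)\bigr)\bigr|\le R\mu/2 .
\end{equation}

\emph{Third step: the case $\eps=0$.}
Let $h$ be bounded and lsc, and suppose that it satisfies \eqref{approx} with $\eps=0$. By the chain rule, every Fr\'echet subgradient $(\pi_0,\pi)$ of $\hat h:=h\circ\Psi'$ at $(t,\eta)$ satisfies
\[
\pi_0=0,\qquad \la\pi,D\phi_t(\eta)^{-1}Y(t,\phi_t(\eta))\ra\le M .
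\]
By Fact \ref{mv}, $\hat h$ is constant on segments parallel to the $t$-axis. Hence a subgradient $(0,\pi)$ at $(t,\eta)\in W$ is also a subgradient at $(t',\eta)$ for every $t'\in[t,t+\ell]$. By \eqref{loop}, we can choose $t'$ so that
\[
\la\pi,D\phi_{t'}(\eta)^{-1}Y(t,\eta)\ra\ge R\mu|\pi| .
\]
With \eqref{error}, this gives $|\pi|\le2M/(R\mu)$. By Fact \ref{mv} again, $\hat h$ is locally Lipschitz on $W$ with this constant. So the oscillation of $h$ on $\frac12\overline U$ is less than $\arctan\delta$.

\smallbreak\emph{Fourth step: the choice of $\eps$.}
Suppose that \eqref{osc} fails for every $\eps=1/k$, with data $h_k,a_k,b_k$. We may assume that $h_k(a_k)=0$, that $h_k>\delta$ on $U\cap B(b_k,\delta)$, and that $a_k\to a$ and $b_k\to b$.

The bounded lsc functions $\arctan h_k$ also satisfy \eqref{approx} with $\eps=1/k$. Indeed, where $h_k$ is finite, the subgradients are multiplied by a factor in $]0,1]$. Where $h_k=+\infty$, the function $\arctan h_k$ is maximal, so its only possible subgradient is $0$. By Fact \ref{stab},
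\[
h(x):=\liminf_{k\to\infty,\,x'\to x}\arctan h_k(x')
\]
satisfies \eqref{approx} with $\eps=0$. But $h(a)\le0$ and $h(b)\ge\arctan\delta$, which contradicts the third step.
\end{proof}

\begin{proof}[Proof of Theorem \ref{shapes}]
Clearly (a) implies (b). A function with an unbounded Clarke subdifferential at every point is nowhere locally Lipschitz, so (b) implies (c) by Proposition \ref{obstr} and Theorem \ref{plane}.

Assume (c), and translate $K$ so that $0\in K$. If $K$ is bounded, apply Theorem \ref{lip} with $T\equiv K$ and $g_0=0$. Otherwise $m:=n-1\ge2$ and $K$ is a proper closed convex subset of a hyperplane. Replacing $K$ by an affine copy, we may assume that
\[
K=\{0\}\times D,\qquad 0\in D\subset\{q\in\R^m:q_1\le1\}.
\]
Consider quadruples $(g,v,Z,c)$ of continuous maps on $\R^n$, where $g,c$ are real-valued and $v,Z$ take values in $\R^m$. To each quadruple associate
\[
S(x):=\{(p_0,q):q\in v(x)+D,\ \ p_0+\la q,Z(x)\ra=c(x)\}.
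\]
The map $S$ has closed graph, and its values are affine copies of $K$. Let $\mathcal N_0$ be the set of quadruples with $g,Z\in C^\infty$ and $\nabla g\in S$ everywhere. Let $\mathcal N$ be its closure for locally uniform convergence. This is a nonempty, completely metrizable space.

For a member of $\mathcal N$, Fact \ref{stab} gives $\del_Ff\subset S$ with $f=g$. It follows that $\del_Lg(x)\subset S(x)$ and that $\del^\infty g(x)$ lies in the recession cone of $S(x)$. Thus $\del_Cg\subset S$.

\smallbreak\emph{First step: generically, $\del_Cg=S$.}
Let $U$ be a ball with rational center and radius, let $d$ belong to a fixed countable dense subset of $D$, and let $j\ge1$. Consider the quadruples for which there are $x\in U$ and $(p_0,q)\in\del_Fg(x)$ with $|q-v(x)-d|<1/j$. By Fact \ref{stab}, they form an open subset of $\mathcal N$.

To prove density, take $(g,v,Z,c)\in\mathcal N_0$ and $x_0\in U$. Let $s$ be the affine function with $s(x_0)=g(x_0)$, $\nabla s\in S(x_0)$ and $\nabla_ys=v(x_0)+d$. Take $C^\infty$ functions $\chi$ and $\tau$ with $0\le\chi\le1$, $\chi=1$ near $x_0$, $0\le\tau'\le1$ and $\tau(t)=t$ near $0$. As in \eqref{glue}, put $\theta:=\chi\,\tau'(s-g)$ and
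\begin{align*}
\tilde g&:=g+\chi\,\tau(s-g),\\
\tilde v&:=v+\theta(v(x_0)-v)+\tau(s-g)\nabla_y\chi,\\
\tilde c&:=c+\theta\bigl(\la\nabla s,(1,Z)\ra-c\bigr)+\tau(s-g)\la\nabla\chi,(1,Z)\ra .
\end{align*}
Then $\nabla_y\tilde g-\tilde v=(1-\theta)(\nabla_yg-v)+\theta d\in D$, and this vector equals $d$ at $x_0$. Also $\la\nabla\tilde g,(1,Z)\ra=\tilde c$. So $(\tilde g,\tilde v,Z,\tilde c)$ lies in $\mathcal N_0$ and in our open set. The factors multiplying $\theta$ vanish at $x_0$. Hence the new quadruple is as close as we wish to the old one, if we first make the support of $\chi$ small and then make $\sup|\tau|$ small.

For a quadruple in all these open sets, $\del_Lg(x)$ is dense in $S(x)$ for every $x$. Therefore $\del_Lg=\del_Cg=S$.

\smallbreak\emph{Second step: generically, $(g,S)$ is rigid.}
For $U$ and $j$ as above, let $\mathcal P(U,j)$ be the set of quadruples in $\mathcal N$ such that every lsc $f$ on $U$ with $\del_Ff\subset S$ satisfies
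\begin{equation}\label{almost}
\inf_{U\cap B(b,1/j)}(f-g)\le(f-g)(a)+3/j\qquad\text{for all }a,b\in\tfrac12U .
\end{equation}
We show that $\mathcal P(U,j)$ has dense interior. The members of $\mathcal N_0$ with compactly supported $Z$ are dense, since one can cut off $Z$ far away and adjust $c$. Let $(s,v_0,Z_0,c_0)$ be such a member. Apply Lemma \ref{mix} to $Z_0$, with $M:=2+\sup_U|v_0-\nabla_ys|$ and $\delta\le1/j$, to obtain $Z'$ and $\eps$. With $c':=\la\nabla s,(1,Z')\ra$, the quadruple $(s,v_0,Z',c')$ belongs to $\mathcal N_0$, and it tends to the original one as $\delta\to0$.

Let $(g,v,Z,c)\in\mathcal N$ be close to $(s,v_0,Z',c')$, uniformly on $U$, and let $\del_Ff\subset S$ on $U$. Every Fr\'echet subgradient $(p_0,q)$ of $h:=f-s$ satisfies
\[
p_0+\la q,Z'\ra=c-c'+\la q+\nabla_ys,Z'-Z\ra,\qquad q_1\le1+|v-\nabla_ys| .
\]
For quadruples close enough, independently of $f$, this implies \eqref{approx}, and also $|g-s|\le1/j$ on $U$. Then \eqref{osc} gives \eqref{almost}. So $(s,v_0,Z',c')$ is an interior point of $\mathcal P(U,j)$.

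By Baire's theorem, some quadruple belongs to every $\mathcal P(U,j)$ and satisfies $\del_Cg=S$. Let $j\to\infty$ in \eqref{almost}. By lower semicontinuity, $(f-g)(b)\le(f-g)(a)$ for all $a,b\in\frac12U$. Thus $(g,S)$ is rigid, and $g$ is determined by Proposition \ref{transfer}.
\end{proof}

\section{Examples, consequences and comments}\label{examples}

\subsection{An explicit function of three variables}

The following is a Weierstrass series adapted to the dilations of the Heisenberg group. Let $\chi(y):=\cos^2(\pi y/2)$ for $|y|\le1$ and $\chi(y):=0$ otherwise. Let $j_m:=1$ for even $m$ and $j_m:=2$ for odd $m$, and let $\lambda_k:=2^{k^2}$. Define
\begin{gather*}
\Theta(x,y,z):=\sum_{m\in\Z}\chi(y-m)\cos\bigl(j_m(z-mx)\bigr),\\
g:=\sum_{k\ge1}g_k,\qquad
g_k(x,y,z):=\frac1{2^k\lambda_k}\,\Theta\bigl(\lambda_kx,\lambda_ky,\lambda_k^2(z+x^2+y^2)\bigr).
\end{gather*}

\begin{theorem}[A nowhere differentiable determined function]\label{explicit}
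The function $g$ is continuous and determined on $\R^3$. On every line, there is at most one point at which the restriction of $g$ has a finite one-sided derivative. On lines parallel to the $z$-axis there is no such point.
\end{theorem}

\begin{proof}
\emph{Determination.}
The function $\Theta$ is $C^1$, and $\Theta$, $\Theta_y$, $\Theta_z$ and $\Theta_x+y\Theta_z$ are bounded. Consider the vector fields
\[
W_1:=(1,0,y-2x),\qquad W_2:=(0,1,-2y).
\]
Then $\la\nabla g_k,W_i\ra=O(2^{-k})$ uniformly. So $c_i:=\sum_k\la\nabla g_k,W_i\ra$ is continuous, and it is the derivative of $g$ along the integral curves of $W_i$. Using these curves in the definition of $g^\uparrow$, we get $g^\uparrow(\xi;\pm W_i(\xi))\le\pm c_i(\xi)$. Hence
\[
\del_Cg(\xi)\subset S(\xi):=\{p:\la p,W_i(\xi)\ra=c_i(\xi),\ i=1,2\}.
\]

Let $f$ be lsc with $\del_Ff\subset S$ on an open ball. Straighten $W_i$ by a local diffeomorphism, apply Fact \ref{mv} in both directions on short pieces of an integral curve, and pass to the limit in the Riemann sums. This shows that $f-g$ is constant, possibly $+\infty$, along each integral curve in the ball. The fields $W_1$, $W_2$ and $[W_1,W_2]=(0,0,-1)$ span $\R^3$ at every point. By the Chow--Rashevskii theorem \cite{Cho39}, any two points of the ball are joined within it by finitely many such curves. So $(g,S)$ is rigid, and Proposition \ref{transfer} applies.

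\smallbreak\emph{Nondifferentiability.}
Fix $\xi=(x,y,z)$ and $u\in\R^3$ such that
\[
\kappa:=u_3+(2x-y)u_1+2yu_2\ne0 .
\]
Let $0\le s\le2\pi/|\kappa|$, and move from $\xi$ to $\xi+s\lambda_k^{-2}u$. In the formula for $g_k$, the second argument of $\Theta$ changes by $O(1/\lambda_k)$. The indices $m$ that contribute satisfy $m/\lambda_k=y+O(1/\lambda_k)$, so the phase of the $m$-th cosine changes by $j_m\kappa s+o(1)$. Therefore, uniformly in $s$,
\[
2^k\lambda_k\,g_k(\xi+s\lambda_k^{-2}u)
=\alpha\cos(\theta_1+\kappa s)+(1-\alpha)\cos(\theta_2+2\kappa s)+o(1),
\]
where $\alpha\in[0,1]$, $\theta_1$ and $\theta_2$ depend on $k$ but not on $s$. This trigonometric polynomial has mean zero and mean square at least $1/4$. So at some $s_k>0$ it differs from its value at $0$ by at least $1/4$. With $t_k:=s_k\lambda_k^{-2}$, we obtain for large $k$
\[
|g_k(\xi+t_ku)-g_k(\xi)|\ge\tfrac15\,2^{-k}\lambda_k^{-1}.
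\]
Near $\xi$ we have $\nabla g_i=O(2^{-i}\lambda_i)$. The terms with $i<k$ therefore contribute $O(\lambda_{k-1}\lambda_k^{-2})$ to the increment of $g$, and those with $i>k$ contribute $O(\lambda_{k+1}^{-1})$. Both quantities are $O(4^{-k}\lambda_k^{-1})$. Hence $|g(\xi+t_ku)-g(\xi)|/t_k\to\infty$. The same argument applies to $-u$.

Along a line with direction $u$, the quantity $\kappa$ is affine with slope $2u_1^2-u_1u_2+2u_2^2$. This slope is positive unless $u_1=u_2=0$, and in that case $\kappa=u_3\ne0$.
\end{proof}

\subsection{Three thresholds}

\begin{corollary}\label{thresholds}
Let $X$ be a separable Banach space.

{\rm(1)} There is a determined Lipschitz function on $X$ that is nowhere strictly differentiable if and only if $\dim X\ge2$.

{\rm(2)} There is a determined continuous function on $X$ that is nowhere Gateaux differentiable if and only if $\dim X\ge3$.

{\rm(3)} There is a determined Lipschitz function $g$ on $X$ with $g^\circ(x;u)+g^\circ(x;-u)>0$ for all $x$ and all $u\ne0$ if and only if $\dim X=\infty$.
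\end{corollary}

\begin{proof}
In (1) with $\dim X=1$, and in (3) with $\dim X<\infty$, every set $\del_Cg(x)$ would have an interior point. Proposition \ref{obstr} excludes this. Necessity in (2) follows from Theorem \ref{plane} and Rademacher's theorem.

For existence in (2), write $X=\R^3\times Y$ and apply Proposition \ref{transfer} to the rigid pair of Theorem \ref{explicit}. For (1) and (3), apply Theorem \ref{lip} with $g_0=0$ and a constant field $T$. In (1), take $T\equiv[-x^*,x^*]$ with $x^*\ne0$. In (3), take $T\equiv\cco\{\pm x_k^*/k:k\ge1\}$, where the unit functionals $x_k^*$ separate the points of $X$. This set is norm compact, so it has empty interior, and $g^\circ(x;u)+g^\circ(x;-u)=2\sigma_T(x;A(x)u)>0$.
\end{proof}

In Hilbert space, the failure of smoothness in (3) can be uniform. The set $\{p\in\ell_2:p\ge0,\ \|p\|\le1\}$ has empty interior, and its support function is $u\mapsto\|u^+\|$. Theorem \ref{lip} therefore gives, for every $\eps>0$, a determined $(1+\eps)$-Lipschitz function on $\ell_2$ with
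\[
g^\circ(x;u)+g^\circ(x;-u)\ge(1-2\eps)\|u\|\qquad\text{for all }x,u\in\ell_2 .
\]
For small $\eps$, a path that is nearly optimal in \eqref{rep} cannot remain so when it is reversed.

\subsection{Comparison with upper semismoothness}

The function of Theorem \ref{explicit} is not generalized absolutely continuous (ACG) on any nondegenerate segment. Indeed, by Baire's theorem an ACG function is absolutely continuous on some subinterval. So this function belongs to none of the classes shown to be determined in \cite{Las18}.

The same is true of the functions $g$ in Theorem \ref{lip}\,(c), unless $T$ is single-valued. Since $g^\circ$ is continuous, it coincides with the regularized subderivative $g^\natural$, by \cite[Fact 3.1]{Las18}. If $g$ belonged to one of those classes, including the densely almost upper semismooth class of \cite[Theorem 5.2]{Las18}, then
\[
g(x+u)-g(x)=\int_0^1g^\circ(x+tu;u)\,dt
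\]
would hold for a dense set of pairs $(x,u)$, and hence for all pairs. Adding the formulas for the two orientations of a segment would give $g^\circ(x;u)+g^\circ(x;-u)=0$ everywhere. Thus the segment formula of \cite[Theorem 4.3]{Las18} fails for these functions, although \eqref{rep} recovers them.

\subsection{Scope of the necessary conditions}

Our constructions give determination for every subdifferential. The necessary conditions use only the Clarke subdifferential, in the local form with inclusions defined in the introduction. They need not hold for a smaller subdifferential taken alone. For example, every Lipschitz function on $\R^n$ is $\del_F$-determined, by Fact \ref{mv} and Rademacher's theorem. We do not know whether Theorem \ref{plane} remains true for $\del_L$-determined functions.

\end{document}
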